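# The Sharp Hölder Exponent in the Converse Duality Theorem

Claude

*Autonomous unpublished manuscript*

**Summary.** The converse duality theorem recovers a solution of a minimization problem from a solution of its dual. Ritter [10] proved it in partially ordered Banach spaces for a pseudo-convex objective and quasi-concave constraints of class $C^2$. He assumed that a stationary point of the Lagrangian can be selected as a continuously differentiable function of the multipliers.

In this note we ask how far that assumption can be weakened. For such data of class $C^k$, a selection with Hölder exponent $1/k$ is sufficient if $k\le2$ or if the number of variables is finite. Our main result is that no smaller exponent works in all dimensions. For every $k$ and every $\beta<1/k$ we construct a finite dimensional counter-example with a linear objective and three quasi-concave scalar constraints. For a merely continuous selection in $\mathbb R^n$, data of class $C^n$ are sufficient, while for $n\ge9$ data of class $C^{n-4}$ are not.

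## 1. Statement of the Problem

Let $X,Y_0,\dots,Y_m$ be real Banach spaces, with $Y_j$ ordered by a closed convex cone $K_j$. We assume $K_0\ne\{0\}$ and $K_0\cap(-K_0)=\{0\}$. Let $F:X\to Y_0$ and $g_j:X\to Y_j$ be of class $C^k$ in the sense of Fréchet, where $k\ge1$.

The mapping $F$ is *pseudo-convex* if $F'(x)(\tilde x-x)\ge0$ implies $F(\tilde x)\ge F(x)$. The mapping $g_j$ is *quasi-concave* if all sets $\{x\mid g_j(x)\ge y\}$ are convex. For a tuple $T$ of bounded linear operators $T_j:Y_j\to Y_0$ put
$$L(x,T)=F(x)-\sum_{j=1}^mT_jg_j(x),$$
and write $T\ge0$ if $T_jK_j\subset K_0$ for all $j$.

The primal problem, PP, asks for a least value of $F$ subject to $g_j(x)\ge0$, $j=1,\dots,m$. The dual problem, DP, asks for a greatest value of $L$ on
$$\Omega=\{(x,T)\mid T\ge0,\ D_xL(x,T)=0\}.$$
Optimality is always meant globally. We say that *converse duality holds* at an optimal solution $(x^*,T^*)$ of the DP if $x^*$ is optimal for the PP and $F(x^*)=L(x^*,T^*)$.

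A *selection* at $(x^*,T^*)$ is a continuous mapping $h$, defined for all $T\ge0$ near $T^*$, such that $h(T^*)=x^*$ and $(h(T),T)\in\Omega$. It has *exponent* $\beta$ if $\|h(T)-h(\tilde T)\|\le C\|T-\tilde T\|^\beta$.

Ritter [10, Theorem (2.3)] proved converse duality for pseudo-convex $F$ and quasi-concave $g_j$ when $k=2$ and $h$ is of class $C^1$. The classical finite dimensional theorems (see e.g. [4, 5, 6, 2]) assume a differentiable selection, or a nonsingular Hessian, which provides one. In Section 2 we show that the exponent $1/k$ is enough if $k\le2$ or $\dim X<\infty$. The following theorem limits any further improvement. In it all $Y_j$ are the real line.

**Theorem (1.1).** *Suppose that either*

a) $k\ge1$, $n\ge2k+1$ *and* $0<\beta<\dfrac{n-k-1}{k(n-2)}$, *or*

b) $k\ge5$ *and* $n\ge k+4$.

*Then there are a linear function $F$ and quasi-concave $C^k$ functions $g_1,g_2,g_3$ on $\mathbb R^n$ with the following properties.*

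1. *The point $x^*=0$, $T^*=(1,1,1)$ is an optimal solution of the DP.*
2. *There is a selection at this point. In case* a) *it has exponent $\beta$.*
3. *The PP has a strictly feasible point and an optimal solution $x_0$. The point $x^*$ is feasible, but*
$$F(x_0)<L(x^*,T^*)<F(x^*).$$

The bound in a) tends to $1/k$ as $n\to\infty$. Composition with a projection of rank $n$ transfers the examples to any infinite dimensional Banach space. In each such space, therefore, the least sufficient exponent for Ritter's $C^2$ data is exactly $1/2$.

The examples rest on Whitney's discovery [12] that a function can increase along an arc of critical points. The relation between smoothness and the size of such arcs was studied by Morse [7] and Norton [8, 9]. Here the arcs must belong to quasi-concave functions and have almost the best possible Hölder exponent. This is achieved in Section 3. In Section 4 we join infinitely many such arcs into a selection while bounding $L$ on the whole of $\Omega$.

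## 2. The Converse Duality Theorem

First we prove the positive result. The treatment of cases b) and c) adapts Yomdin's method [13] of passing to Taylor polynomials. The second part of the proof follows Ritter.

**Theorem (2.1).** *Suppose $F$ is pseudo-convex, the $g_j$ are quasi-concave, and all are of class $C^k$. Let $h$ be a selection at an optimal solution $(x^*,T^*)$ of the DP. Then converse duality holds in each of the following cases:*

a) $k\le2$ *and $h$ has exponent $1/k$;*

b) $X=\mathbb R^n$ *and $h$ has exponent $1/k$;*

c) $X=\mathbb R^n$ *and* $k\ge n$.

*Proof.* 1. Let $f,g$ be real $C^k$ functions on $X$. Let $\eta:[0,1]\to X$ have the regularity assumed of $h$ and satisfy $f'(\eta(t))=tg'(\eta(t))$. We claim that $\psi(t)=f(\eta(t))-tg(\eta(t))$ satisfies
$$\liminf_{t\downarrow0}\frac{\psi(t)-\psi(0)}t\ge-g(\eta(0)).\tag{1}$$

In case a) put $d=\eta(t)-\eta(0)$, so that $\|d\|^k=O(t)$. It suffices to show $f(\eta(t))-f(\eta(0))=o(t)$. For $k=1$ this follows from $f'(\eta(0))=0$. For $k=2$, Taylor's formula for $f$ and $f'$ gives
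$$f(\eta(t))-f(\eta(0))=\tfrac12f'(\eta(t))d+o(\|d\|^2)=\tfrac t2g'(\eta(t))d+o(t)=o(t).$$

In cases b) and c) fix $t_0\in(0,1]$ and let $G$ be the maximum of $g\circ\eta$ on $[0,t_0]$. For small $\delta$, the set $\eta([0,t_0])$ is covered by at most $C\delta^{-k}$ balls $B$ of radius $\delta$ centered on it. Let $f_B,g_B$ be the Taylor polynomials of degree $k$ at the center of $B$. On $B$ we have
$$|f-f_B|+|g-g_B|\le\varepsilon\delta^k,\qquad |f'-f_B'|+|g'-g_B'|\le\varepsilon\delta^{k-1},\qquad g_B\le G+\varepsilon,$$
where $\varepsilon$ is independent of $B$ and tends to $0$ with $\delta$. Hence, if $\eta(t)\in B$, then $(t,\eta(t))$ lies in
$$A_B=\{(t,x)\in[0,1]\times B\mid |f_B'(x)-tg_B'(x)|\le\varepsilon\delta^{k-1}\}.$$

There is an $M=M(n,k)$ such that $A_B$ is a union of at most $M$ cells with the following property. Any two points $(t,x),(t',x')$ of a cell with $t<t'$ are joined in $A_B$ by the graph of an absolutely continuous path $[t,t']\to B$ of length at most $M\delta$.

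To see this, regard $\varepsilon$, $\delta$, the center and the coefficients as variables. Take a cylindrical cell decomposition of the resulting semi-algebraic set, with these variables first and $t$ next [3, Chapter 3]. In each cell, replace every $x$-coordinate by its relative position between its two bounds, or omit it if it is determined by the preceding coordinates. Now join points by segments in these coordinates. The paths obtained form finitely many semi-algebraic families. Each coordinate of a path therefore consists of a uniformly bounded number of monotone pieces, of class $C^1$ in their interiors. This gives the bound on the length.

Differentiating $f_B-tg_B$ along these paths, we obtain
$$\psi(t')-\psi(t)\ge-(G+\varepsilon)(t'-t)-(M+2)\varepsilon\delta^k\tag{2}$$
whenever $t<t'$ and $(t,\eta(t))$, $(t',\eta(t'))$ lie in one cell. Since $\psi$ is continuous, $[0,t_0]$ is thus covered by at most $CM\delta^{-k}$ closed subsets on each of which (2) holds.

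Start at $t=0$. From any $t<t_0$, choose one of these sets which contains $t$ and a larger number, and move to its largest element. No set is used twice, so we reach $t_0$. Adding the inequalities (2) and letting $\delta\to0$ gives $\psi(t_0)-\psi(0)\ge-Gt_0$. This proves (1).

2. Fix $i$ and a small operator $U$ with $T_i^*+U\ge0$. Obtain $T(t)$ from $T^*$ by adding $tU$ to its $i$-th component. For a continuous linear functional $\ell$ which is nonnegative on $K_0$, apply (1) to
$$f=\ell\circ L(\cdot,T^*),\qquad g=\ell\circ U\circ g_i,\qquad \eta(t)=h(T(t)).$$
Dual optimality gives $\psi(t)\le\psi(0)$, so $\ell(Ug_i(x^*))\ge0$. Hence $Ug_i(x^*)\ge0$.

The choices $U=\pm\varepsilon T_i^*$ give $T_i^*g_i(x^*)=0$. Next take $U=\varepsilon\lambda(\cdot)y_0$, where $0\ne y_0\in K_0$ and $\lambda\in Y_i^*$ is nonnegative on $K_i$. These choices give $g_i(x^*)\ge0$.

If $x$ is feasible, so is the segment from $x^*$ to $x$. Consequently $T_i^*g_i'(x^*)(x-x^*)\ge0$ for all $i$. Summation gives $F'(x^*)(x-x^*)\ge0$, and so $F(x)\ge F(x^*)$. ∎

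## 3. Arcs of Critical Points

Put $p=n-2$ and write $u=(y,v)\in\mathbb R\times\mathbb R^p$. We call a real $C^k$ function $V(u,\zeta)$ on $\mathbb R^{p+1}\times\mathbb R$ *admissible* if it has the following properties.

(V1) $V$ is strictly increasing in $\zeta$ and equals $\zeta$ outside a compact set. Wherever $\partial_\zeta V=0$, we have $V'=0$.

(V2) Define $w$ by $V(u,w(u,s))=s$. There is a $C$ such that $w(u,s)+C|u|^2$ is convex in $u$ for every $s$.

(V3) There is a continuous arc $\Gamma(s)=(s,v(s),\zeta(s))$, $0\le s\le1$, with $V(\Gamma(s))=s$ and $V'(\Gamma(s))=0$.

Since $p+1\ge2$ and $w$ is continuous, (V2) holds if the Hessians of the functions $w(\cdot,s)$ are uniformly bounded below, with at most one exceptional point for each $s$.

**Lemma (3.1).** *In case* a) *of Theorem* (1.1) *there is an admissible function for which $\Gamma$ has Hölder exponent $\beta$.*

*Proof.* 1. *The parameters.* Choose $\alpha<1$ slightly larger than $(k-1)/(p+1-k)$. After increasing $\beta$ if necessary, we have
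$$k(1+\alpha)<1/\beta<1+\alpha+\alpha'p$$
for some $\alpha'\in(0,\alpha)$. For small $r>0$ put
$$\varepsilon=r^{1+\alpha},\qquad N=r^{-1/\beta},\qquad \lambda=\varepsilon N,\qquad R=\lceil r^{-\alpha'}\rceil.$$
Then $N=\varepsilon^{-\nu}$ with $\nu>k$, so $\lambda>1$. Moreover $rN\ge2$, and
$$Rr\to0,\qquad R\varepsilon/r\to0,\qquad \lambda R^{-p}\to0\qquad(r\to0).\tag{3}$$
In steps 2 and 3 the constants $C$ do not depend on $r$.

2. *A periodic function.* Run with unit speed along edges of length one through the points of $\{0,\dots,R\}^p$, visiting each once, and return the same way. Extend this path periodically and convolve it with a smooth probability density supported in $[-1,1]$. We get a smooth curve $e(t)$ in $\{0\}\times\mathbb R^p$ with $|e'|\le1$, $|e|\le\sqrt pR$ and a period of length at least $R^p$. During one such period it spends time at most $C$ in any ball of radius $2$.

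Let $\omega:\mathbb R^{p+1}\to[0,1]$ be smooth, equal to $1$ for $|u|\le1$ and to $0$ for $|u|\ge2$. Let $\bar\omega(u)$ be the mean of $\omega(u-e(t))$ over a period, so that $\bar\omega\le CR^{-p}$. Define
$$H(u,t)=\int_0^t\big[\omega(u-e(\tau))-\bar\omega(u)\big]\,d\tau+C_1R\sqrt{R^2+|u|^2}\;\omega(4ru).$$
The integral is periodic in $t$ and vanishes for $|u|\ge(\sqrt p+2)R$. It is bounded by $C$, as are its first two $u$-derivatives. Choose $C_1$, depending only on $p$, so that $D_u^2H\ge\mathrm{Id}$ for $|u|\le(\sqrt p+2)R$. The second summand is convex for $|u|\le1/(4r)$, and elsewhere its Hessian is $O(Rr)$.

Thus $H=0$ for $|u|\ge1/r$, and
$$|H|\le CR/r,\qquad |D_uH|\le CR,\qquad \partial_tH\ge\iota-CR^{-p},\qquad D_u^2H\ge(\iota-CRr)\,\mathrm{Id},\tag{4}$$
where $\iota=1$ if $|u-e(t)|\le1$ and $\iota=0$ otherwise.

3. *The level surfaces.* For $j\ge1$ put
$$\gamma_j(s)=(s,0)+\sum_{i=1}^{j-1}r^ie(N^is),\qquad \gamma=\lim\gamma_j,\qquad u_j=r^{-j}(u-\gamma_j(s)).$$
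Then $|\gamma_j'|\le2(rN)^{j-1}$. Let $I_j=[-2^{-j},1+2^{-j}]$. Choose smooth $\rho_j:\mathbb R\to[0,1]$, equal to $1$ on $I_{j+1}$ and to $0$ outside $I_j$, with $|\rho_j^{(l)}|\le C_l2^{jl}$. Define the continuous function
$$w(u,s)=s+\sum_{j\ge1}\varepsilon^j\rho_j(s)H(u_j,N^js).\tag{5}$$

Call $j$ *active* at $(u,s)$ if $s\in I_j$ and $|u_j|\le1/r$. If $j+1$ is active, then $\rho_j(s)=1$ and $|u_j-e(N^js)|=r|u_{j+1}|\le1$. In particular $j$ is active.

Let $J$ be the number of active indices. It is infinite exactly when $s\in[0,1]$ and $u=\gamma(s)$. Near any other point, all terms with $j>J$ vanish and $w$ is smooth.

At such a point and for $j\le J$, (4) shows that the $s$-derivative of the $j$-th term is at least
$$\lambda^j\mathbf 1_{j<J}-C\lambda^{j-1}(\lambda R^{-p}+R\varepsilon/r).$$
The eigenvalues of its Hessian in $u$ are at least
$$(\varepsilon/r^2)^j\mathbf 1_{j<J}-C(\varepsilon/r^2)^{j-1}R\varepsilon/r,$$
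and its gradient in $u$ has norm at most $CR(\varepsilon/r)^j$. By (3) we can fix $r$ so small that $2\sqrt pRr\le1/4$ and that summation gives
$$\partial_sw\ge\tfrac12\lambda^{J-1},\qquad D_u^2w\ge-\mathrm{Id},\qquad |D_uw|\le1.\tag{6}$$

For fixed $u$, or for fixed $s$, at most one point has $J=\infty$. Hence $w(u,\cdot)$ has a strictly increasing inverse $V(u,\cdot)$, and (V2) holds. The function $V$ is continuous and equals $\zeta$ outside a compact set. It is smooth, with $\partial_\zeta V>0$, off the arc
$$\Gamma(s)=(\gamma(s),w(\gamma(s),s)),\qquad 0\le s\le1.$$
On the arc, $V(\Gamma(s))=s$.

4. *Smoothness.* From now on constants may depend on $r$. At a point with $1\le J<\infty$, measure $u$ and $w$ in units of $\varepsilon^J$, and $s$ in units of $N^{-J}$.

Before this change of scale, the derivative $D_u^a\partial_s^b$ of the $j$-th term of (5) is $O(\varepsilon^jr^{-ja}N^{jb})$. After it, for $j\le J$, this derivative is $O(\lambda^{j-J})$ if $b\ge1$, and $O((\varepsilon/r)^j)$ if $b=0<a$. So the derivatives of orders $1,\dots,k$ of the rescaled $w$ are bounded independently of $J$. By (6) its $s$-derivative is at least $1/(2\lambda)$. Implicit differentiation now gives, in the original units,
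$$|D^lV|\le CN^{-J}\varepsilon^{-Jl}=C\varepsilon^{J(\nu-l)},\qquad1\le l\le k.\tag{7}$$

Let $P_0=\Gamma(s_0)$, and let $P=(u,\zeta)$ satisfy $|P-P_0|\le\varepsilon^j/16$. If $|s-s_0|\le N^{-j}/4$, then $s\in I_{j+1}$ and
$$|u-\gamma_{j+1}(s)|\le r^j/16+r^j/4+r^j/2\le r^j,$$
so that $J>j$. By (6), $w(u,\cdot)$ increases by at least $\varepsilon^j/8$ on each half of this interval, while $|\zeta-w(u,s_0)|\le\varepsilon^j/8$. Hence $V(P)$ lies in the interval.

Taking $j$ as large as possible and using (7), we find
$$V(P)-V(P_0)=O(|P-P_0|^\nu),\qquad D^lV(P)=O(|P-P_0|^{\nu-l}),$$
the latter for $P$ off the arc. Since $\nu>k$, induction on $l$ shows that $V\in C^k$ and that its derivatives of orders $1,\dots,k$ vanish on the arc. This proves (V1) and (V3).

5. *The exponent.* Since $r=N^{-\beta}$ and $\beta<1$, we have $\sum_ir^i\min(1,N^it)\le Ct^\beta$. Thus $\gamma$ and all $\gamma-\gamma_j$ have exponent $\beta$ with a common constant. Along $u=\gamma(s)$, the $j$-th term of (5) therefore has Hölder constant $O((\varepsilon/r)^j)$. These constants are summable. ∎

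The next construction needs fewer variables when $k$ is large. It starts from a function which is critical on a fractal arc, as in [9].

**Lemma (3.2).** *In case* b) *of Theorem* (1.1) *there is an admissible function.*

*Proof.* Put
$$d=k+1.9,\qquad A=k-0.9,\qquad q=2\lfloor(k-1)/4\rfloor,\qquad\mu=q/A.$$
Then $q\ge2$ and $2q<A\le2q+3.1\le3.55q$. Hence $\mu<\frac12<1.8\mu$.

Since $1<d<p$, there is a curve $v:[0,1]\to\mathbb R^p$ with $|v(s)-v(s')|$ bounded above and below by positive multiples of $|s-s'|^{1/d}$ [1, Proposition 4.12]. Let $E=\{(s,v(s))\mid0\le s\le1\}$.

At $(s,v(s))$ prescribe the value $s$ and vanishing derivatives of orders $1,\dots,k+1$. By Whitney's extension theorem [11, Chapter VI, Theorem 4], these data belong to a function $f\in C^{k+1}(\mathbb R^{p+1})$ whose highest derivatives have Hölder exponent $0.9$.

Let $\delta(u)$ be a regularized distance from $E$ [11, Chapter VI, Theorem 2]. It is comparable to the distance and smooth off $E$, and $|D^l\delta|\le C_l\delta^{1-l}$. We normalize it so that $\delta\le1$ on a ball $B$ containing $E$ in its interior. Taylor's formula gives $|D^lf|\le C\delta^{d-l}$ for $l=1,2$.

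Choose a smooth function $\tau$ of compact support with $\tau(t)=t$ on $[-1,1]$ and $\tau'\ge-1$. Put
$$U(u,\zeta)=f(u)+\zeta^{q+1}+Z(u,\zeta),\qquad Z=\delta^{A+1}\tau(\zeta/\delta),$$
with $Z=0$ on $E\times\mathbb R$. We have $|D^lZ|\le C_l\delta^{A+1-l}$ and $A+1>k$. Thus $U\in C^k$, and $U'=0$ on $E\times\{0\}$. Since $Z(u,0)=0$, we also have $|D_u^lZ|\le C_l|\zeta|\delta^{A-l}$. Considering $|\zeta|\le\delta$ and $|\zeta|>\delta$ separately gives
$$U_\zeta\ge\zeta^q+\delta^A\qquad\text{on }B\times\mathbb R.$$

Put $\varrho=\max(|\zeta|,\delta^{1/\mu})$, so that $U_\zeta\ge\varrho^{\mu A}$ and $\delta\le\varrho^\mu$. For small $\varrho>0$ it follows that
$$\frac{|U_u|}{U_\zeta}\le C(\varrho^{1.8\mu}+\varrho^{1-\mu})\le C\varrho^{1/2},\qquad \frac{|U_{uu}|}{U_\zeta}\le C(\varrho^{0.8\mu}+\varrho^{1-2\mu})\le C,$$
$$\frac{|U_{u\zeta}|}{U_\zeta}\le C\varrho^{-1/2},\qquad\frac{|U_{\zeta\zeta}|}{U_\zeta}\le C\varrho^{-1}.$$
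A level surface $\zeta=w(u)$ of $U$ satisfies $|w'|=|U_u|/U_\zeta$, and therefore
$$|w''|\le\big(|U_{uu}|+2|U_{u\zeta}||w'|+|U_{\zeta\zeta}||w'|^2\big)/U_\zeta\le C.\tag{8}$$

It remains to cut off $U$. Let $\chi=\chi_1(u)\chi_2(\zeta)$, with smooth compactly supported factors taking values in $[0,1]$. We require that $\chi_1$ be supported in $B$ and equal to $1$ near $E$, that $\chi_2=1$ on $[-1,1]$, and that $\zeta\chi_2'\le0$. Choose $\varepsilon>0$ with $\varepsilon|U|\le1$ on the support of $\chi$, and put
$$U_1=(1-\chi)\zeta+\varepsilon\chi U.$$
Since $\chi_\zeta(\varepsilon U-\zeta)\ge0$, we have $\partial_\zeta U_1>0$ off $E\times\{0\}$.

Each level surface of $U_1$ meets $E\times\{0\}$ at most once. Apart from these points, the Hessians of the level surfaces are uniformly bounded: near $E\times\{0\}$ by (8), and elsewhere by compactness. Hence $V(u,\zeta)=U_1(u,\varepsilon\zeta)/\varepsilon$ is admissible, with $\Gamma(s)=(s,v(s),0)$. ∎

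## 4. The Counter-Examples

Write $x=(u,z)=(y,v,z)\in\mathbb R^n$ and put
$$c(x)=2y-|u|+\min(z,0),\qquad b(x)=2y-\sqrt{1+|u|^2}+\tfrac12\big(z-\sqrt{1+z^2}\big).$$
The function $c$ is positively homogeneous. The function $b$ is smooth and concave, and its derivatives of each positive order are bounded. We have $\partial_yb>1$, $\partial_zb>0$, and
$$c-\tfrac32\le b\le c\le y,\qquad c\ge y-|v|-|z|\quad\text{if }y\ge0.\tag{9}$$

First we turn an admissible function into a quasi-concave step which can be crossed along critical points.

**Lemma (4.1).** *In both cases of Theorem* (1.1) *there are a quasi-concave $C^k$ function $S:\mathbb R^n\to[0,1]$, with bounded derivatives up to order $k$, and a continuous mapping $\xi:\mathbb R\to\mathbb R^p\times\mathbb R$, such that*

1. *$S=0$ where $c\le999$, and $S=1$ where $c\ge1002$;*
2. *$\partial_zS\ge0$, and $S'=0$ wherever $\partial_zS=0$;*
3. *$\xi$ vanishes outside $[998,1010]$, its values satisfy $|v|+|z|\le6$, and $S'(y,\xi(y))=0$ for all $y$.*

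*In case* a), *$\xi$ has exponent $\beta$.*

*Proof.* Take $V$ from Section 3 and rescale $v$ so that $|v(s)|\le1$. For a large constant $\Lambda$ put
$$W(x)=V\big(y-1003,\,v,\,\Lambda(b(x)-1000)\big).$$
The inequality $W\ge s$ is equivalent to
$$\Lambda(b(x)-1000)-w((y-1003,v),s)\ge0.$$
The functions $w(\cdot,s)$ are constant outside a fixed ball and satisfy (V2). In particular they have a common Lipschitz constant. Also, $\sqrt{1+|u|^2}$ is strongly convex on bounded sets. For large $\Lambda$, the left side is therefore concave in $x$ and increasing in $y$, for every $s$. So $W$ is quasi-concave and nondecreasing in $y$.

Let $S=\sigma\circ W$, where $\sigma$ is smooth and nondecreasing, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. Since $V-\zeta$ has compact support, the derivatives of $S$ are bounded, and assertion 1 holds for large $\Lambda$. Assertion 2 follows from (V1) and $\partial_zb>0$.

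For $y=1003+s$ with $0\le s\le1$, take $v=v(s)$ and determine $z$ from $\Lambda(b-1000)=\zeta(s)$. Explicitly, $z=t-1/(4t)$, where
$$t=1000+\zeta(s)/\Lambda-2y+\sqrt{1+y^2+|v|^2}.$$
For large $\Lambda$ we have $t\in[-5,-2]$, so $|z|\le5$. This defines $\xi$ on $[1003,1004]$, with the regularity of $\Gamma$. Along this arc $W=s$ and $W'=0$.

Continue $\xi$ as a constant on $[999,1003]$ and on $[1004,1009]$. Then let it go linearly to zero at $998$ and at $1010$. The monotonicity of $W$, assertion 1 and (9) show that $S(y,\xi(y))$ is $0$ or $1$ for $y\notin[1003,1004]$. These are extreme values of $S$, so $S'=0$ there too. ∎

We can now build the examples. Along a smooth selection, lowering $T_1$ would raise the dual objective at the rate $g_1(x^*)>0$. We cancel this gain by letting $g_2$ and $g_3$ increase along arcs of their critical points. They do so in turn, so that one of them always supplies the gradient needed for dual feasibility.

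*Proof of Theorem* (1.1). Put $\kappa=1/\beta$ in case a) and $\kappa=k+1$ in case b). Then $\kappa>k$. Let $F(x)=y$, and write $F'$ for its constant derivative.

1. *The first constraint.* Let $\pi$ be nonincreasing and smooth off $0$, equal to $\frac12$ on $(-\infty,-1]$, to $|t|^\kappa$ on $[-\frac14,0]$, and to $0$ on $[0,\infty)$. Put
$$g_1(x)=1+y+\int_y^0\pi(t)\,dt.$$
This is an increasing $C^k$ function of $y$, hence quasi-concave. It has a zero $y_0<-1$. Moreover,
$$g_1-(y+1)\partial_yg_1=\int_y^0\pi(t)\,dt+(y+1)\pi(y)\ge0,\tag{10}$$
since this expression is nonnegative for $y\ge-1$ and constant for $y\le-1$.

2. *The other constraints.* Let $\chi$ be smooth and convex, zero on $(-\infty,0]$, positive on $(0,\infty)$, and equal to $t-1$ for $t\ge2$. The function
$$a(x)=y-\chi(y-b(x)-27)$$
is concave, with $c-\frac32\le a\le c+28$ and $\partial_za\ge0$. We have $\partial_za=0$ exactly when $y-b\le27$, and then $a=y$ and $a'=F'$.

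Choose a smooth $\theta\ge0$, supported in $[1250,3750]$, with $\sum_{j\in\mathbb Z}\theta(2^jt)=1$ for $t>0$. Define $\varphi$ by $\varphi(0)=0$ and $\varphi'(t)=|t|^\kappa\theta(t)$. Then $G=\varphi\circ a$ is quasi-concave with bounded derivatives. It is zero where $c\le1200$ and takes its maximum where $c\ge3800$.

With $M=4000\max\varphi'$, put
$$g_i(x)=\sum_{\substack{j\ge0\\ j\equiv i\ (\mathrm{mod}\ 2)}}2^{-\kappa j}\big[M\,S(2^jx)+2^{-j}G(2^jx)\big],\qquad i=2,3.\tag{11}$$
Since $\kappa>k$, these functions are of class $C^k$. They are nonnegative and nondecreasing in $z$. For $y\le0$ they vanish together with their gradients.

To see that $g_i$ is quasi-concave, note that its summands pass from zero to their maxima while $c$ lies in the intervals
$$2^{-j}[999,1002],\qquad2^{-j}[1200,3800].$$
For $j$ of fixed parity these intervals are disjoint. List the summands as $Q_1,Q_2,\dots$ in decreasing order of the intervals, and put $m_l=\sum_{l'>l}\max Q_{l'}$. Wherever $Q_l>0$, all later summands are maximal. Hence, for $m_l<t\le m_{l-1}$,
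$$\{g_i\ge t\}=\{Q_l\ge t-m_l\},$$
which is convex. The remaining sets $\{g_i\ge t\}$ are empty or all of $\mathbb R^n$.

The feasible set of the PP is $\{y\ge y_0\}$, and its optimal value is $y_0<-1$. The point $0$ is feasible, and $(y,0,0)$ is strictly feasible for large $y$.

3. *The dual optimum.* We claim that, for $i=2,3$,
$$\partial_zg_i(x)=0\quad\text{implies}\quad(y+1)\partial_yg_i(x)\le g_i(x).\tag{12}$$
Under the hypothesis, every summand has zero $z$-derivative. Thus $S'(2^jx)=0$ for all $j$ occurring in (11). If $\varphi'(a(2^jx))=0$, the $j$-th term of (11) is nonnegative and has zero gradient.

Otherwise $\partial_za(2^jx)=0$. Then $a(2^jx)=2^jy\in[1250,3750]$ and $S(2^jx)=1$. The $j$-th term is at least $2^{-\kappa j}M$, its $y$-derivative is $2^{-\kappa j}\varphi'(2^jy)$, and $y+1\le4000$. So (12) holds term by term.

Now let $(x,T)$ be any point of $\Omega$. The $z$-component of $F'=\sum T_ig_i'(x)$ shows that $T_i\partial_zg_i(x)=0$ for $i=2,3$. The $y$-component gives $\sum T_i\partial_yg_i(x)=1$. By (10) and (12),
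$$L(x,T)=-1-\sum_{i=1}^3T_i\big[g_i(x)-(y+1)\partial_yg_i(x)\big]\le-1.$$
The point $x^*=0$, $T^*=(1,1,1)$ belongs to $\Omega$ and gives $L=-1$. This proves assertions 1 and 3.

4. *The selection.* Consider the continuous curve
$$x(y)=\Big(y,\ \sum_{j\ge0}2^{-j}\xi(2^jy)\Big).$$
The summands have disjoint supports. For $y>0$ and $j\ge0$ write $2^jx(y)=\tilde x=(\tilde y,\tilde v,\tilde z)$. Then $|\tilde v|+|\tilde z|\le\tilde y/160$.

We have $S'(\tilde x)=0$. For $\tilde y\in[998,1010]$ this is assertion 3 of Lemma (4.1), and otherwise $S(\tilde x)\in\{0,1\}$ by (9). We also have $G'(\tilde x)=\varphi'(\tilde y)F'$. Indeed, if $\tilde y\le4000$ then $\tilde y-b(\tilde x)\le27$, and if $\tilde y>4000$ both sides vanish. Consequently
$$g_i'(x(y))=y^\kappa\theta_i(y)F',\qquad\theta_i(y)=\sum_{\substack{j\ge0\\ j\equiv i\ (\mathrm{mod}\ 2)}}\theta(2^jy),\qquad i=2,3.$$

Put $q_i(t)=t\,\theta_i(t^{1/\kappa})$ for $0\le t\le1$. Then $q_2(t)+q_3(t)=t$. Both functions are Lipschitz continuous, because $\theta_i(y)$ and $y\theta_i'(y)$ are bounded.

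Let $T$ be near $T^*$. If $T_1\le1$, the condition $(x(t^{1/\kappa}),T)\in\Omega$ reads
$$1-T_1=t+(T_2-1)q_2(t)+(T_3-1)q_3(t).$$
The right side vanishes at $t=0$, and its difference quotients are at least $\frac12$. Hence there is a unique solution $t(T)\in[0,1]$, and it is Lipschitz continuous in $T$.

If $T_1\ge1$, put $t(T)=1/T_1-1$. At $y=-|t(T)|^{1/\kappa}$ we then have $T_1g_1'=F'$ and $g_2'=g_3'=0$. The two definitions of $t(T)$ agree for $T_1=1$. Thus $t(T)$ is Lipschitz continuous near $T^*$, and
$$h(T)=x\big(\operatorname{sgn}t(T)\,|t(T)|^{1/\kappa}\big)$$
is a selection.

In case a), put $\hat\xi(t)=\xi(t^\beta)$ for $t>0$ and $\hat\xi(t)=0$ otherwise. This mapping has exponent $\beta$, since its support is a compact subset of $(0,\infty)$. Because $\kappa\beta=1$, the mappings $2^{-j}\hat\xi(2^{\kappa j}t)$ all have the same Hölder constant. Their supports are disjoint, so their sum has exponent $\beta$. Hence $h$ has exponent $\beta$. ∎

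Three points are left undecided by these theorems.

- For $k\ge2$ the exponent $1/k$ is sharp over all finite dimensions together. We have not found the best exponent for each fixed $n>k$.
- For $n\ge9$, the least $k$ for which a continuous selection suffices in $\mathbb R^n$ is only located between $n-3$ and $n$.
- For $k\ge3$ and infinite dimensional $X$, all exponents below $1/k$ fail. We do not know whether $1/k$ suffices.
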